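# Is a random contingency table totally positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a uniformly random non-negative integer matrix with prescribed row sums $r_1\ge\dots\ge r_m$, column sums $c_1\ge\dots\ge c_n$ and total $N$. We prove that every minor of $D$ has a non-negative expectation, whatever the margins. It follows that every upper left corner of $D$ carries on average at least as much mass as the same corner of the independence table $Y=(r_ic_j/N)$. We show that $\mathbf E D=Y$ exactly when all row sums are equal, or all column sums are equal, or the margins are $(r,r,1)$ and $(r+1,r)$. For large tables with smooth margins, an expected minor of fixed order that avoids a fixed fraction of the largest rows and columns is at least a constant times the corresponding minor of Barvinok's typical table. If also $\ln N\le\min\{m,n\}^{1/4}$, the two agree within a constant factor.

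## 1. Introduction and main results

**(1.1) The question.** Throughout, $R=(r_1,\dots,r_m)$ and $C=(c_1,\dots,c_n)$ are integer vectors with the same sum $N$, where $m,n\ge2$ and
$$r_1\ge\dots\ge r_m\ge1,\qquad c_1\ge\dots\ge c_n\ge1 .$$
We write $\Sigma(R,C)$ for the set of *contingency tables* with these margins, that is, of non-negative integer matrices with row sums $R$ and column sums $C$. The table $D=(d_{ij})$ is drawn uniformly from $\Sigma(R,C)$.

Diaconis and Efron [DE85] use this distribution as an alternative to the independence of rows and columns. Barvinok [Ba10] showed that $D$ can be far from the *independence table* $Y=(r_ic_j/N)$. We ask whether the deviation has a direction:

*Does the uniform distribution favor one kind of association between rows and columns, the same for all margins?*

**(1.2) Definitions and notation.** For sets $I=\{i_1<\dots<i_p\}$ of rows and $J=\{j_1<\dots<j_p\}$ of columns, $A_{IJ}$ is the corresponding submatrix of $A$, and $R_I$, $C_J$ are the corresponding subvectors of $R$, $C$. A matrix is *totally positive* if all its minors are positive; see [Ka68]. The sum of the entries of $A$ over a set $S$ of cells is $\sigma_S(A)$. We put
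$$\Delta(x_1,\dots,x_p)=\prod_{a<b}(x_a-x_b),\qquad \tau=\frac N{mn}.$$

**(1.3) The typical table.** The *typical table* $Z=(z_{ij})$ of [Ba10] maximizes $\sum\bigl((z_{ij}+1)\ln(z_{ij}+1)-z_{ij}\ln z_{ij}\bigr)$ among non-negative real matrices with margins $(R,C)$. By [Ba10, Lemma 2.2], its entries are positive and have the form $z_{ij}=1/(u_iv_j-1)$ with $u_i,v_j>0$. Our ordering of the margins gives $u_1\le\dots\le u_m$ and $v_1\le\dots\le v_n$. Hence, by Cauchy's determinant formula,
$$\det Z_{IJ}=\prod_{a<b}(u_{i_b}-u_{i_a})(v_{j_b}-v_{j_a})\prod_{i\in I,\,j\in J}z_{ij}\ \ge\ 0. \tag{1.3.1}$$

The typical table describes $D$ only asymptotically. Our main result says that the signs in (1.3.1) nevertheless hold exactly for $D$, on average.

**(1.4) Theorem.** *For all margins $(R,C)$ and all $I,J$ with $|I|=|J|$,*
$$\mathbf E\det D_{IJ}\ \ge\ 0 .$$
*More generally, $\mathbf E\det\bigl(f(d_{ij})\bigr)_{i\in I,\,j\in J}\ge0$ for every non-decreasing $f:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$.*

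The expectation cannot be moved inside the determinant. For $R=C=(3,2,1)$ there are 12 tables, and
$$\mathbf E D=\frac1{12}\begin{pmatrix}20&11&5\\11&9&4\\5&4&3\end{pmatrix}.$$
For $I=\{1,2\}$ and $J=\{2,3\}$ we get $\det(\mathbf ED)_{IJ}=-1/144$, while $\mathbf E\det D_{IJ}=0$ and $\det Z_{IJ}>0$.

**(1.5) The independence table.** Since the margins are fixed, certain sums of minors are linear in $D$, so Theorem 1.4 does constrain $\mathbf ED$. A *corner* is a set $S=\{1,\dots,a\}\times\{1,\dots,b\}$ with $1\le a<m$ and $1\le b<n$.

**(1.6) Theorem.** *Let $(R,C)$ be any margins.*

1. *For each $b$, the ratio $\mathbf E(d_{i1}+\dots+d_{ib})/r_i$ is non-increasing in $i$.*
2. *For each corner $S$, we have $\mathbf E\,\sigma_S(D)\ge\sigma_S(Y)$.*
3. *We have $\mathbf ED=Y$ if all row sums are equal, if all column sums are equal, or if, up to transposition,*
$$R=(r,r,1),\qquad C=(r+1,r)\qquad\text{for some } r\ge2 .$$
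*For all other margins, the inequality of Part (2) is strict for every corner.*

In other words, the uniform distribution pairs large rows with large columns. In the language of [Le66], the distribution $\mathbf ED/N$ is positively regression dependent, although by the example above it need not be likelihood ratio dependent. It is noted in [Ba10, Section 1.6] that $Z=Y$ exactly in the first two cases of Part (3). The mean table has one more family.

**(1.7) Smooth margins.** Following [Ba10], for $0<\delta\le1$ we call the margins *$\delta$-smooth* if
$$\tau\ge\delta,\qquad \delta n\tau\le r_i\le n\tau/\delta,\qquad \delta m\tau\le c_j\le m\tau/\delta\qquad\text{for all } i,j .$$
For such margins we can estimate the size of expected minors.

**(1.8) Theorem.** *For every $0<\delta\le1$ and $p\ge2$ there are $\gamma>0$ and $q$ with the following property. Let $(R,C)$ be $\delta$-smooth with $n\ge m\ge q$. Let $|I|=|J|=p$, $\min I\ge\delta m$ and $\min J\ge\delta n$. Then*
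$$\mathbf E\det D_{IJ}\ \ge\ \gamma\det Z_{IJ}.$$
*If, in addition, $\ln N\le m^{1/4}$, then*
$$\mathbf E\det D_{IJ}\ \le\ \gamma^{-1}\det Z_{IJ}.$$

We will see that $\det Z_{IJ}$ is here of the order of
$$\Phi_{IJ}=\frac{\tau^p\,\Delta(R_I)\,\Delta(C_J)}{(N\tau)^{p(p-1)/2}} .$$
No separation of the margins is assumed. If $R_I$ and $C_J$ consist of consecutive integers, then $p!$ expectations, each of order $\tau^p$, cancel to within a relative amount $(N\tau)^{-p(p-1)/2}$. The typical table still gives the order of what is left.

When the margins are well separated, total positivity can be seen in a single sample. This last statement follows quickly from (1.3.1) and the main theorem of [Ba10].

**(1.9) Proposition.** *For every $0<\delta\le1$ and $\kappa>0$ there is $q$ with the following property. Let $(R,C)$ be $\delta$-smooth with $n\ge m\ge q$ and $\ln n\le m^{1/4}$. Let $I_1,\dots,I_p$ be sets of at least $\delta m$ rows each, such that $r_i-r_k\ge\delta n\tau$ whenever $i\in I_a$, $k\in I_b$ and $a<b$. Let $J_1,\dots,J_p$ be sets of at least $\delta n$ columns each, separated in the same way by $\delta m\tau$. Then the $p\times p$ matrix $\bigl(\sigma_{I_a\times J_b}(D)\bigr)$ is totally positive with probability at least $1-n^{-\kappa n}$.*

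**(1.10) Earlier work.** The known comparisons of $D$ with $Z$ are asymptotic. Barvinok [Ba10] treats sums over large sets of cells for smooth margins. Dittmer, Lyu and Pak [DLP20] treat single entries for margins taking two values. For tame margins, Barvinok and Hartigan [BH12] count the tables asymptotically, and Lyu and Mukherjee [LM24] prove limit theorems for entries and concentration in the cut norm. These results do not give signs for a table of a given size, and their error terms exceed the small minors covered by Theorem 1.8.

Two other positivity phenomena concern the *number* of tables. They are the attraction between row sums and column sums [Ba09], and Etingof's theorem on the total positivity of the matrix that counts tables by their dimensions [KS20]. We know of no earlier study of the expected minors of $D$.

Our tools are classical: Cauchy's identities [Ma95] and the monotonicity of $|\Sigma(R,C)|$ under majorization [DG95], [Ba07]. Lemma 4.3 is in the spirit of the asymptotics of multiplicities in tensor powers due to Biane [Bi93] and Tate and Zelditch [TZ04]. We need unequal factors and uniformity up to the walls of the Weyl chamber, so we give a proof.

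**(1.11) Possible ramifications and open questions.** Under the Fisher–Yates distribution, all expected minors of order at least 2 vanish, because all terms of the determinant have the same expectation. One can pass from that distribution to the uniform one by giving an entry $d$ the weight $\nu(\nu+1)\cdots(\nu+d-1)/d!$ and lowering $\nu$ from $\infty$ to $1$. Theorem 1.6 fails for every $0<\nu<1$. Indeed, for $R=(2,2,1)$ and $C=(3,2)$, listing the five tables gives
$$\mathbf E\,d_{32}=\frac{2t}{2t^2+2t+1},\qquad t=\frac{\nu+1}{2\nu},$$
which is then smaller than $y_{32}=2/5$.

We do not know whether the bound on $\ln N$ in Theorem 1.8 is needed, or whether the ratio of the two minors, when they are non-zero, tends to 1. It would also be interesting to describe all cases of equality in Theorem 1.4.

In Section 2 we collect preliminaries and prove Proposition 1.9. In Section 3 we prove Theorems 1.4 and 1.6. In Section 4 we prove Theorem 1.8.

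## 2. Preliminaries: Schur polynomials and the typical table

**(2.1) Schur polynomials.** We use the following facts from [Ma95, Chapter I]. Let $x=(x_1,\dots,x_p)$ and $y=(y_1,\dots,y_p)$. All partitions have at most $p$ parts. The Schur polynomial $s_\lambda$ is defined by
$$\Delta(x)s_\lambda(x)=\det\bigl(x_a^{\lambda_b+p-b}\bigr).$$
It is symmetric, has non-negative coefficients and contains the monomial $x^\lambda$. The polynomial $h_k=s_{(k)}$ is the sum of all monomials of degree $k$.

A product of Schur polynomials is a non-negative combination of Schur polynomials. The product $\prod_j h_{k_j}$ contains $s_\lambda$ if and only if $\lambda$ dominates the decreasing rearrangement of $(k_j)$. For $p=2$ this means that $|\lambda|=\sum k_j$ and $\lambda_1\ge\max k_j$.

For a symmetric polynomial $P$, we write $[x^\lambda]P$ and $[s_\lambda]P$ for its coefficients in the monomial and Schur expansions. If $r$ is a non-increasing vector, then $[x^r]\,\Delta P$ is zero when $r$ has two equal coordinates, and is a Schur coefficient of $P$ otherwise:
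$$[x^{\lambda+(p-1,\dots,0)}]\,\Delta P=[s_\lambda]P. \tag{2.1.1}$$
Finally, with $\Pi=\prod_{a,b}(1-x_ay_b)^{-1}$, Cauchy's identities read
$$\Pi=\sum_\lambda s_\lambda(x)s_\lambda(y),\qquad \det\Bigl(\frac1{1-x_ay_b}\Bigr)=\Delta(x)\Delta(y)\,\Pi. \tag{2.1.2}$$

Next we quote Corollary 2.5 and Theorem 1.5 of [Ba10].

**(2.2) Theorem.** *Let $(R,C)$ be $\delta$-smooth.*

1. *We have $z_{ij}\ge\delta^3\tau$ for all $i,j$.*
2. *Let $\kappa>0$, $n\ge m\ge q(\delta,\kappa)$, $|S|\ge\delta mn$ and $\epsilon=\delta m^{-1/3}\ln n\le1$. Then $|\sigma_S(D)-\sigma_S(Z)|\le\epsilon\,\sigma_S(Z)$ with probability at least $1-2n^{-\kappa n}$.*

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities that hold up to positive constant factors. The letters $\gamma$ and $\Gamma$ denote positive constants that may change from line to line. Unless stated otherwise, constants depend only on $\delta$ and $p$.

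**(2.3) Lemma.** *Let $(R,C)$ be $\delta$-smooth and let $|I|=|J|=p\ge2$. If $i_2\ge\delta m$ and $j_2\ge\delta n$, then $\det Z_{IJ}\gtrsim\Phi_{IJ}$. If also $i_1\ge\delta m$, then $\det Z_{IJ}\asymp\Phi_{IJ}$.*

*Proof.* By Theorem 2.2, $1<u_iv_j\le1+\delta^{-4}$. Rescaling so that $u_1=1$, we get $u_i\asymp v_j\asymp1$ for all $i,j$. The columns of $Z$ are non-increasing, so $z_{kj}\le c_j/k$. Hence $z_{kj}\asymp\tau$ for $k\ge\delta m$. For such $k$ and any $i<k$,
$$r_i-r_k=(u_k-u_i)\sum_jv_jz_{ij}z_{kj}\ \asymp\ (u_k-u_i)\,n\tau^2 .$$
Likewise $c_j-c_l\asymp(v_l-v_j)\,m\tau^2$ for $j<l$ and $l\ge\delta n$. The product of the entries of $Z_{IJ}$ is $\gtrsim\tau^{p^2}$, and it is $\asymp\tau^{p^2}$ if $i_1\ge\delta m$. We substitute these estimates in (1.3.1). $\square$

**(2.4) Proof of Proposition 1.9.** The sets $I_a$ are disjoint, so $p\le1/\delta$. By multilinearity, a minor of order $k$ of $\bigl(\sigma_{I_a\times J_b}(Z)\bigr)$ is a sum of at least $(\delta^2mn)^k$ minors $\det Z_{IJ}$, where $I$ and $J$ take one index from each of the chosen sets.

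If $k\ge2$, then $i_2\ge\delta m$, $j_2\ge\delta n$ and $\Phi_{IJ}\ge\delta^{k(k-1)}\tau^k$. By Lemma 2.3, or by Part (1) of Theorem 2.2 if $k=1$, all minors of $N^{-1}\bigl(\sigma_{I_a\times J_b}(Z)\bigr)$ are bounded below by a positive constant. The entries of this matrix lie in $[0,1]$.

We apply Part (2) of Theorem 2.2 with $\delta^2$ and $\kappa+1$. Outside an event of probability $2p^2n^{-(\kappa+1)n}$, replacing $Z$ by $D$ changes each entry by at most $m^{-1/12}$. For large $m$ all minors remain positive. $\square$

## 3. Proofs of Theorems 1.4 and 1.6

**(3.1) Classes of tables.** Fix $I,J$ of size $p$. We put two tables of $\Sigma(R,C)$ in the same *class* if they have the same entries $d_{ij}$ for $i\notin I$, $j\notin J$, and the same sums
$$k_j=\sum_{i\in I}d_{ij}\quad(j\notin J),\qquad l_i=\sum_{j\in J}d_{ij}\quad(i\notin I).$$
The total $\sigma_{I\times J}(D)$ is then constant on each class.

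A member of a class $\mathcal K$ is specified by the $p\times p$ block $A=D_{IJ}$ and by a splitting of each $k_j$ and each $l_i$ into $p$ non-negative parts. The only constraints are the row sums $R_I$ and the column sums $C_J$. Hence, for any function $F$ of the block,
$$\sum_{D\in\mathcal K}F(D_{IJ})=[x^{R_I}y^{C_J}]\ \widehat F\,\prod_{j\notin J}h_{k_j}(x)\prod_{i\notin I}h_{l_i}(y), \tag{3.1.1}$$
where $\widehat F=\sum_AF(A)\prod_{a,b}(x_ay_b)^{A_{ab}}$ is summed over all non-negative integer $p\times p$ matrices $A$.

**(3.2) Proof of Theorem 1.4.** We show that the sum over every class is non-negative. Let $w_0=f(0)$ and $w_k=f(k)-f(k-1)$ for $k\geq 1$, so that all $w_k\ge0$. With $\psi(t)=\sum w_kt^k$ we have $\sum f(k)t^k=\psi(t)/(1-t)$.

Let $F(A)=\det\bigl(f(A_{ab})\bigr)$. Expanding the determinant and summing over each entry of $A$ separately, we obtain
$$\widehat F=\Pi\cdot\det\bigl(\psi(x_ay_b)\bigr). \tag{3.2.1}$$
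By the Cauchy–Binet formula,
$$\det\bigl(\psi(x_ay_b)\bigr)=\Delta(x)\Delta(y)\sum_\lambda\Bigl(\prod_{a=1}^pw_{\lambda_a+p-a}\Bigr)s_\lambda(x)s_\lambda(y).$$
By (2.1.2), the series in (3.1.1) is therefore $\Delta(x)\Delta(y)$ times a non-negative combination of products $s_\alpha(x)s_\beta(y)$. Since $R_I$ and $C_J$ are non-increasing, the coefficient of $x^{R_I}y^{C_J}$ is non-negative by (2.1.1). $\square$

We need a more explicit form for $f(d)=d$. Write
$$\Pi^2=\sum_{|\alpha|=|\beta|}b_{\alpha\beta}\,s_\alpha(x)s_\beta(y),\qquad b_{\alpha\beta}\ge0,$$
and for a $p\times p$ matrix $A$ let
$$W(A)=\prod_{a+b\le p+1}A_{ab}\prod_{a+b>p+1}(A_{ab}+1).$$

**(3.3) Lemma.** *Suppose that $R_I$ and $C_J$ are strictly decreasing, and let $\lambda=R_I-(p,\dots,1)$ and $\mu=C_J-(p,\dots,1)$. For a class $\mathcal K$, let $P_\alpha=s_\alpha(x)\prod h_{k_j}(x)$ and $Q_\beta=s_\beta(y)\prod h_{l_i}(y)$. Then*
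$$\sum_{D\in\mathcal K}\det D_{IJ}=\sum_{\alpha,\beta}b_{\alpha\beta}\ [s_\lambda]P_\alpha\ [s_\mu]Q_\beta,$$
$$\sum_{D\in\mathcal K}W(D_{IJ})=\sum_{\alpha,\beta}b_{\alpha\beta}\ [x^\lambda]P_\alpha\ [y^\mu]Q_\beta .$$
*Only terms with $|\alpha|=|\beta|=\sigma_{I\times J}(D)-p(p+1)/2$ contribute.*

*Proof.* Here $\psi(t)=t/(1-t)$, so (3.2.1) and (2.1.2) give
$$\widehat{\det}=\Bigl(\prod_ax_ay_a\Bigr)\Delta(x)\Delta(y)\,\Pi^2 .$$
Since $\sum kt^k=t/(1-t)^2$ and $\sum(k+1)t^k=1/(1-t)^2$, we also have
$$\widehat W=\Bigl(\prod_a(x_ay_a)^{p+1-a}\Bigr)\Pi^2 .$$
We apply (3.1.1) and (2.1.1). The last assertion follows by comparing degrees. $\square$

**(3.4) Lemma.** *Let $r_1>r_m$ and $c_1>c_n$. Suppose that there is a non-negative integer matrix $D'$ with margins*
$$(r_1-2,r_2,\dots,r_{m-1},r_m-1),\qquad(c_1-2,c_2,\dots,c_{n-1},c_n-1)$$
*such that*
$$d'_{1j}+d'_{mj}\le r_1-2\quad(1<j<n),\qquad d'_{i1}+d'_{in}\le c_1-2\quad(1<i<m). \tag{3.4.1}$$
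*Then $\mathbf E\det D_{IJ}>0$ for $I=\{1,m\}$ and $J=\{1,n\}$.*

*Proof.* First we check that, for $p=2$, we have $b_{\alpha\beta}>0$ whenever $|\alpha|=|\beta|$. By Lemma 3.3, $b_{\alpha\beta}$ is the sum of the determinants of all $2\times2$ tables with row sums $(a_1,a_2)=\alpha+(2,1)$ and column sums $(a_1',a_2')=\beta+(2,1)$. By symmetry we may assume $a_2'\le a_2$. The lower right entry $d$ then runs over $0,\dots,a_2'$, and the determinant equals $(a_1+a_2)d-a_2a_2'$. Its mean is $a_2'(a_1-a_2)/2>0$.

Adding 1 to the cells $(1,1)$, $(1,n)$ and $(m,1)$ of $D'$ gives a table in $\Sigma(R,C)$. Let $\mathcal K$ be its class, and let $e=\sigma_{I\times J}(D')$. By (3.4.1) and the dominance criterion, $h_1^e\prod h_{k_j}$ contains $s_\lambda$ for $\lambda=(r_1-2,r_m-1)$. Expanding $h_1^e$ in Schur polynomials, we find $\alpha$ with $|\alpha|=e$ and $[s_\lambda]P_\alpha>0$. In the same way we find $\beta$ with $|\beta|=e$ and $[s_\mu]Q_\beta>0$. By Lemma 3.3, the contribution of $\mathcal K$ is positive, and that of every other class is non-negative. $\square$

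**(3.5) Proof of Theorem 1.6.** For $i<k$ and every table $D$,
$$r_k\sum_{j\le b}d_{ij}-r_i\sum_{j\le b}d_{kj}=\sum_{j\le b<l}\det D_{\{i,k\},\{j,l\}} .$$
Summing over $i\le a<k$, we obtain
$$N\bigl(\sigma_S(D)-\sigma_S(Y)\bigr)=\sum_{i\le a<k}\ \sum_{j\le b<l}\det D_{\{i,k\},\{j,l\}}. \tag{3.5.1}$$
Parts (1) and (2) now follow from Theorem 1.4.

If all row sums or all column sums are equal, then $\mathbf ED=Y$ by symmetry. If $R=(r,r,1)$ and $C=(r+1,r)$, there are $r+1$ tables with $d_{31}=1$ and $r$ tables with $d_{32}=1$. So the third rows of $\mathbf ED$ and $Y$ agree. The first two rows of $\mathbf ED$ are equal, and hence $\mathbf ED=Y$.

Now let $r_1>r_m$ and $c_1>c_n$. The minor with $I=\{1,m\}$ and $J=\{1,n\}$ occurs in (3.5.1) for every corner. It therefore suffices to construct $D'$ as in Lemma 3.4, unless the margins are exceptional. We use freely that non-negative integer margins with equal totals can always be filled.

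Transposing if necessary, we assume $r_m\le c_n$. We put $d'_{mn}=r_m-1$ and zeros in the rest of the last row. The first group of inequalities in (3.4.1) then holds automatically, and $c_n-r_m$ units remain to be placed in the last column.

If $c_n-r_m\le r_1-2$, we place them all in the cell $(1,n)$, and any completion satisfies (3.4.1). If $c_1-2\ge r_1$, any completion satisfies (3.4.1) as well. In the remaining case,
$$r_1-1\ \le\ c_n-r_m\ \le\ c_1-1-r_m\ \le\ r_1-r_m\ \le\ r_1-1 .$$
Thus $r_m=1$, $c_n=r_1=r$ and $c_1=r+1$ for some $r\ge2$.

The first and last columns together still need $2r-2$ units. We let the first row supply its $r-2$ units. The rows $1<i<m$ must supply the other $r$, with at most $\min\{r_i,r-1\}$ from row $i$. These rows have $1\le r_i\le r$, and their total is $N-r-1\ge r$. So this can be done unless there is only one such row and its sum is $r$. In that case $R=(r,r,1)$ and $N=2r+1$, which forces $C=(r+1,r)$. $\square$

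## 4. Proof of Theorem 1.8

The idea is to compare the two sums of Lemma 3.3 term by term. The second sum involves no cancellation and can be estimated by moments. We begin with the moments.

**(4.1) Lemma.** *For any margins, the following holds.*

1. *For each row $i$ and all integers $q_1,\dots,q_n\ge0$,*
$$\mathbf E\prod_jd_{ij}^{\,q_j}\ \le\ \prod_jq_j!\,(1+c_j/i)^{q_j}.$$
2. *For each set $S$ of cells,*
$$\mathbf E\prod_{(i,j)\in S}d_{ij}\ \ge\ \mathbf E\binom{d_{mn}}{|S|}.$$

*Proof.* Let $T(R,C)$ be the number of tables for arbitrary integer margins; it is zero if some margin is negative. Fix all rows but two. The number of ways to fill these two rows is a coefficient of a product of polynomials $1+t+\dots+t^k$, and such a product is symmetric and unimodal. Hence $T$ does not increase when two row sums are replaced by two with the same total and a smaller minimum. The same holds for columns.

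For a non-negative integer matrix $A$, let $M(A)=\mathbf E\prod\binom{d_{ij}}{A_{ij}}$. List the cells as $(i_1,j_1),\dots,(i_q,j_q)$, with $(i,j)$ repeated $A_{ij}$ times. The number $\binom da$ counts sequences of $a$ positive integers with sum at most $d$. Therefore
$$M(A)=\frac1{T(R,C)}\sum_{k_1,\dots,k_q\ge1}T\Bigl(R-\sum_\nu k_\nu e_{i_\nu},\ C-\sum_\nu k_\nu e_{j_\nu}\Bigr),$$
where $e_i$ are the coordinate vectors.

Suppose that $A$ is supported in rows $1,\dots,i$. For each $a<i$ in turn, we subtract from $r_i$ the amount that was subtracted from $r_a$, and restore $r_a$. Since $r_i\le r_a$, no term of the sum increases. So $M(A)$ does not increase when all of $A$ is moved, within its columns, into row $i$. Doing this for row $m$ and then for column $n$ proves Part (2).

For Part (1), we sum this inequality over all $A$ supported in rows $1,\dots,i$ with column sums $q_1,\dots,q_n$. By Vandermonde's convolution,
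$$\prod_j\binom{i+q_j-1}{q_j}\cdot\mathbf E\prod_j\binom{d_{ij}}{q_j}\ \le\ \sum_AM(A)\ \le\ \prod_j\binom{c_j}{q_j}.$$
Hence
$$\mathbf E\prod_j\binom{d_{ij}}{q_j}\le\prod_j(c_j/i)^{q_j}=\mathbf E\prod_j\binom{g_j}{q_j},$$
where $g_j$ are independent geometric variables with means $c_j/i$. A power $d^q$ is a non-negative combination of the $\binom da$, so the same comparison holds for ordinary moments. Finally, $\mathbf Eg_j^q\le q!\,\mathbf E\binom{g_j+q}q=q!\,(1+c_j/i)^q$. $\square$

Given $K\geq 1$, we call a class *regular* if
$$k_j\le\tau n^{1/3},\quad l_i\le\tau m^{1/3},\quad\sigma_{I\times J}(D)\le\tau m^{1/3},\quad\sum k_j^2\le Kn\tau^2,\quad\sum l_i^2\le Km\tau^2,$$
the first two conditions being imposed for all $j\notin J$ and $i\notin I$.

**(4.2) Corollary.** *Let $(R,C)$ be $\delta$-smooth, let $\min I\ge\delta m$ and $\min J\ge\delta n$, and let $n\ge m\ge q(\delta,p)$. There is $K=K(\delta,p)\ge1/\delta$ such that the event $\mathcal R$ that the class of $D$ is regular satisfies*
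$$\mathbf{Pr}(\mathcal R)\ge1-e^{-\gamma m^{1/3}}\qquad\text{and}\qquad\mathbf E\bigl(W(D_{IJ})\mathbf 1_{\mathcal R}\bigr)\asymp\tau^{p^2}.$$

*Proof.* Let $i\in I$. Then $1+c_j/i\le\Gamma\tau$, so Lemma 4.1 gives $\mathbf Ee^{\gamma d_{ij}/\tau}\le2$. It also gives
$$\mathbf E\Bigl(\sum_jd_{ij}^2\Bigr)^k\le(\Gamma\tau)^{2k}\sum_{j_1,\dots,j_k}\prod_j(2q_j)!,$$
where $q_j$ is the number of occurrences of $j$ among $j_1,\dots,j_k$. Appending an index $j$ to a sequence multiplies the product by $(2q_j+1)(2q_j+2)$, and these factors sum over $j$ to at most $2n+10k^2$. So the last sum is at most $(2n+10k^2)^k$.

Taking $k=\lfloor\sqrt n\rfloor$ in Markov's inequality, we get $\sum_jd_{ij}^2\lesssim n\tau^2$ outside an event of probability $e^{-k}$. The same arguments apply to the columns in $J$. A union bound proves the first assertion.

By Lemma 4.1 and Hölder's inequality, $\mathbf EW^2\lesssim\tau^{2p^2}$. In view of the first assertion and the Cauchy–Schwarz inequality, it remains to show that $\mathbf EW\gtrsim\tau^{p^2}$. By Part (2) of Lemma 4.1, $\mathbf EW\ge\mathbf E\binom{d_{mn}}{p^2}$.

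For $0\le a\le p^2$, let $d^{(a)}$ be distributed as $d_{mn}-a$ conditioned on $d_{mn}\ge a$. This is the last entry of a uniform table in which $r_m$ and $c_n$ are lowered by $a$. These margins are still non-increasing. For large $m$ we have $r_m,c_n\ge\delta^2m\ge2p^2$. Part (2) of Theorem 1.6, applied to the largest corner, gives
$$\mathbf Ed^{(a)}\ge\frac{(r_m-a)(c_n-a)}{N-a}\gtrsim\tau .$$
Lemma 4.1 gives $\mathbf E(d^{(a)})^2\lesssim\tau^2$. Hence $\mathbf{Pr}\{d^{(a)}\ge1\}\gtrsim1$ by the Cauchy–Schwarz inequality. Multiplying over $a<p^2$, we get $\mathbf{Pr}\{d_{mn}\ge p^2\}\gtrsim1$. Therefore
$$\mathbf E\binom{d_{mn}}{p^2}\gtrsim\mathbf E\bigl(d^{(p^2)}\bigr)^{p^2}\gtrsim\tau^{p^2}.\qquad\square$$

Next we compare a Schur coefficient with the corresponding monomial coefficient.

**(4.3) Lemma.** *Fix $p\ge2$ and $K\ge1$. Let $n$ be sufficiently large in terms of $p$ and $K$, let $\tau\ge1/K$ be real, and put $\rho=\tau\sqrt n$. Let $P=s_\alpha\prod_jh_{k_j}$ be a polynomial in $p$ variables with at most $n$ factors $h_{k_j}$, where*
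$$|\alpha|\le\tau n^{1/3},\qquad k_j\le\tau n^{1/3},\qquad\sum k_j^2\le K\rho^2 .$$
*Let $r$ be an integer vector with $r_1>\dots>r_p\ge n\tau/K$ such that $\lambda=r-(p,\dots,1)$ has $|\lambda|=\deg P$. Then*
$$[s_\lambda]P\ \asymp\ \frac{\Delta(r)}{\rho^{p(p-1)}}\,[x^\lambda]P,$$
*with constants depending only on $p$ and $K$.*

*Proof.* For large $n$ we have $\lambda\ge\alpha$ coordinatewise, so the right side is positive. It suffices to show that every sequence of instances with $n\to\infty$ has a subsequence along which the ratio of the two sides stays between positive constants. Constants below may thus depend on the sequence. Note that $\rho\to\infty$.

*Step 1: clusters.* Passing to a subsequence, we assume that $(r_a-r_b)/\rho$ has a limit in $[0,\infty]$ for all $a<b$. We put $a$ and $b$ in the same *cluster* if this limit is finite. We factor $\Delta=\Delta_0\Delta_1$, where $\Delta_0$ is the product over the pairs within clusters, and let $k_0=\deg\Delta_0$.

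Let $\bar r$ be obtained by averaging $r$ over each cluster. Then $r=\bar r+\rho\eta_n$, where $\eta_n$ is a bounded sequence in the hyperplane $H=\{\eta:\sum\eta_a=0\}$. We may assume that $\eta_n$ converges.

*Step 2: tilting.* For $\omega\in\mathbb R^p$ let $\xi=(e^{\omega_1},\dots,e^{\omega_p})$, and let $X$ be the random vector with
$$\mathbf{Pr}\{X=\nu\}=\xi^\nu\,[x^\nu]P\,/P(\xi).$$
It is a sum of independent vectors, one for each factor of $P$.

The vector $\bar r-\frac{p+1}2(1,\dots,1)$ has coordinate sum $\deg P$ and exceeds $\alpha$ in every coordinate. So it lies in the relative interior of the Newton polytope of $P$, and we can choose $\omega$ to make it equal to $\mathbf EX$.

If $\omega_a$ and $\omega_b$ are both replaced by their average, then $\mathbf E(X_a-X_b)$ vanishes by symmetry. Integrating along the segment from that point to $\omega$, we get
$$\bar r_a-\bar r_b=\tfrac12(\omega_a-\omega_b)V_{ab}, \tag{4.3.1}$$
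where $V_{ab}$ is the average of $\operatorname{Var}(X_a-X_b)$ over the segment. Clearly $0<V_{ab}\le|\alpha|^2+\sum k_j^2\lesssim\rho^2$. Thus $\omega$ is non-increasing and constant on clusters. We normalize it by $\omega_p=0$.

Suppose $\omega_1>0$, and consider the summand of $X$ that belongs to $h_{k_j}$. Given its coordinates $2,\dots,p-1$, its last coordinate is a truncated geometric variable with ratio $e^{-\omega_1}$, and so has mean at most $1/\omega_1$. Hence $n\tau/K-p\le\mathbf EX_p\le|\alpha|+n/\omega_1$. For large $n$ it follows that
$$0\le\omega_a\le2K/\tau\quad\text{and}\quad\xi_a\asymp1\qquad\text{for all }a. \tag{4.3.2}$$

*Step 3: the characteristic function.* Call $k_j$ *medium* if $\tau/(4K)\le k_j\le4K^2\tau$. For large $n$ we have $\sum k_j\ge n\tau/K$. The smaller values and the larger values each contribute at most $n\tau/(4K)$ to this sum. So at least $n/(8K^3)$ of the $k_j$ are medium.

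For a medium $k$ and any $\omega$ satisfying (4.3.2), the law of the corresponding summand is within constant factors of the uniform law on $\{d\in\mathbb Z_{\ge0}^p:\sum d_a=k\}$. Fix $a\ne b$ and let $v=e_a-e_b$. For $1\le\ell\le\lceil k/2\rceil$, a fraction at least $2^{1-p}$ of these points have $d_b\ge\ell$. So the law is a mixture in which the uniform distributions on pairs $\{d,d+\ell v\}$ have total weight $\gtrsim1$.

Taking $\ell=\lceil k/2\rceil$, we see that each medium summand contributes $\gtrsim\tau^2$ to $\operatorname{Var}(X_a-X_b)$. Thus $V_{ab}\asymp\rho^2$. By (4.3.1) and (4.3.2), for $a<b$ in different clusters,
$$\xi_a-\xi_b\asymp\frac{r_a-r_b}{\rho^2},\qquad\text{and so}\qquad\rho(\xi_a-\xi_b)\to\infty. \tag{4.3.3}$$

Now let $\theta\in H$, and suppose that $\theta_a-\theta_b$ is at distance $\vartheta>0$ from $2\pi\mathbb Z$. Taking $\ell=\min\{\lceil k/2\rceil,\lfloor\pi/\vartheta\rfloor\}$, we see that the characteristic function of a medium summand at $\theta$ has modulus at most $1-\gamma\min\{1,\tau^2\vartheta^2\}$.

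This modulus is also $\lesssim1/(\tau\vartheta)$, because a shift by $v$ changes the law by $O(1/\tau)$ in total variation. Indeed, neighboring probabilities have ratio $1+O(1/\tau)$, and the faces $d_a=0$ and $d_b=0$ have mass $O(1/\tau)$. Together the two bounds give $(1+\tau^2\vartheta^2)^{-\gamma}$.

Let $\Omega\subset H$ be the Voronoi cell of the orthogonal projection of the lattice $2\pi\mathbb Z^p$ onto $H$. It is invariant under permutations of coordinates. For $\theta\in\Omega$, the norm $|\theta|$ is the distance from $\theta$ to the projected lattice, so some pair $a,b$ has $\vartheta\gtrsim|\theta|$. Hence $\varphi(\theta)=\mathbf Ee^{\mathrm i\langle\theta,X-\mathbf EX\rangle}$ satisfies
$$|\varphi(t/\rho)|\le\bigl(1+\gamma|t|^2/n\bigr)^{-\gamma n}\qquad\text{for } t\in\rho\Omega. \tag{4.3.4}$$
For each fixed $L$ and large $n$, the right side is $O\bigl((1+|t|)^{-L}\bigr)$, uniformly in $n$.

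The summands of $X$ are $o(\rho)$ in size, and the covariance of $X$ is $O(\rho^2)$. By Lindeberg's theorem, along a further subsequence,
$$\varphi(t/\rho)\to e^{-\langle Bt,t\rangle/2}$$
for a symmetric operator $B$ on $H$. By (4.3.4), $B$ is positive definite. It commutes with permutations within clusters.

*Step 4: Fourier inversion.* For $\eta\in H$ let
$$g(\eta)=\int_He^{-\langle Bt,t\rangle/2-\mathrm i\langle t,\eta\rangle}\,dt,$$
which is a positive multiple of $e^{-\langle B^{-1}\eta,\eta\rangle/2}$. We have $\lambda-\mathbf EX=\rho\eta_n+O(1)$. Fourier inversion over $\Omega$ and dominated convergence give
$$\frac{\xi^\lambda\,[x^\lambda]P}{P(\xi)}=\mathbf{Pr}\{X=\lambda\}\asymp\rho^{1-p}. \tag{4.3.5}$$
By (2.1.1), the same inversion gives
$$\frac{\xi^{\lambda+(p-1,\dots,0)}\,[s_\lambda]P}{P(\xi)}=\frac1{\operatorname{vol}\Omega}\int_\Omega\Delta(\xi e^{\mathrm i\theta})\,\varphi(\theta)\,e^{-\mathrm i\rho\langle\theta,\eta_n\rangle}\,d\theta, \tag{4.3.6}$$
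where $\xi e^{\mathrm i\theta}$ has coordinates $\xi_ae^{\mathrm i\theta_a}$.

Since $\xi\asymp1$ is constant on clusters, the right side of (4.3.6) is a factor $\asymp1$ times $\rho^{1-p-k_0}\Delta_1(\xi)\,G_n(\eta_n)$, where
$$G_n(\eta)=\int_{\rho\Omega}\rho^{k_0}\Delta_0(e^{\mathrm it/\rho})\,\frac{\Delta_1(\xi e^{\mathrm it/\rho})}{\Delta_1(\xi)}\,\varphi(t/\rho)\,e^{-\mathrm i\langle t,\eta\rangle}\,dt .$$
By (4.3.3), the factor in front of $\varphi$ converges to $\Delta_0(\mathrm it)$ and is $O\bigl((1+|t|)^{p(p-1)/2}\bigr)$. By (4.3.4) and dominated convergence, $G_n$ converges to $G=\Delta_0(-\partial)g$ uniformly on $H$, and so does each of its derivatives.

The functions $G_n$ and $G$ are antisymmetric under permutations within clusters. The quotient $G/g$ is an antisymmetric polynomial of degree $k_0$, hence a multiple of $\Delta_0$. Its leading term is $\Delta_0(B^{-1}\eta)$. For $a,b$ in one cluster, $B$ commutes with their transposition, so $e_a-e_b$ is an eigenvector of $B$ with a positive eigenvalue. Therefore $G$ is a *positive* multiple of $\Delta_0\,g$.

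The number $\Delta_0(\eta_n)$ may tend to zero, so we divide before passing to the limit. If a smooth function vanishes on the kernel of a linear form, its quotient by that form is an average of a directional derivative. Hence such a division preserves locally uniform convergence with all derivatives. Dividing by the distinct linear factors of $\Delta_0$ one at a time, we find that $G_n/\Delta_0\to G/\Delta_0$ locally uniformly. Thus
$$G_n(\eta_n)\asymp\Delta_0(\eta_n)=\rho^{-k_0}\Delta_0(r).$$
By (4.3.3), the right side of (4.3.6) is then $\asymp\rho^{1-p}\rho^{-p(p-1)}\Delta(r)$. Dividing by (4.3.5) and using $\xi_a\asymp1$ completes the proof. $\square$

**(4.4) Proof of Theorem 1.8.** If $R_I$ or $C_J$ has two equal coordinates, both minors vanish by symmetry. So we assume that both vectors are strictly decreasing.

Take $K$ from Corollary 4.2. For a regular class, Lemma 4.3 applies to every $P_\alpha$ that contributes to Lemma 3.3. With $m$ in place of $n$, it also applies to every contributing $Q_\beta$. Since $b_{\alpha\beta}\ge0$, we may sum over $\alpha$, $\beta$ and all regular classes. Using Corollary 4.2 and Lemma 2.3, we obtain
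$$\mathbf E\bigl(\det D_{IJ}\,\mathbf 1_{\mathcal R}\bigr)\ \asymp\ \frac{\Delta(R_I)\Delta(C_J)}{(mn\tau^4)^{p(p-1)/2}}\,\mathbf E\bigl(W(D_{IJ})\mathbf 1_{\mathcal R}\bigr)\ \asymp\ \Phi_{IJ}\ \asymp\ \det Z_{IJ}.$$

By Lemma 3.3, each remaining class contributes a non-negative amount. This proves the lower bound.

Since $|\det D_{IJ}|\le N^p$, the remaining classes contribute at most $N^pe^{-\gamma m^{1/3}}$ in total. On the other hand, $\Phi_{IJ}\ge\delta^pN^{-p(p-1)}$. If $\ln N\le m^{1/4}$ and $m$ is large, the first quantity is smaller than the second. This proves the upper bound. $\square$
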